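\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\Compl}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Ee}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}{Assumption}

\title{Outliers of large rank perturbations of Wigner matrices:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Afanasiev, Berlyand and Kiyashko described the outliers of a Wigner matrix deformed by a full rank matrix with a growing number of spikes. We derive both of their theorems, on the limiting distribution of the outliers and on their individual positions, from one resolvent estimate that needs only four moments. The estimate stays bounded up to the real axis in the gaps of the spectrum. This excludes stray eigenvalues without a local law and without computing any correction term. We also show that on the bulk the convergence in the first theorem has to be understood with smooth test functions.
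\end{abstract}

\section{Introduction}

A basic question of Random Matrix Theory is how noise moves the isolated eigenvalues of a deterministic matrix. The classical answers concern a fixed number of such eigenvalues. In models of trained Deep Neural Networks \cite{MM,ABK} their number grows with the dimension, and the rest of the deterministic spectrum need not be trivial. This note gives a short treatment of that regime.

\subsection{Formulation of the problem}

Consider the real symmetric $N\times N$ matrix
\begin{equation}\label{W}
 W=X+S,\qquad X=N^{-1/2}R,
\end{equation}
where $S$ is deterministic. The entries $R_{jk}$, $j\le k$, are independent. They have one law on the diagonal and one law off it, neither depending on $N$, and
\begin{equation}\label{moments}
 \Ee R_{jk}=0,\qquad \Ee R_{jk}^2=(1+\delta_{jk})\sigma^2,\qquad \Ee R_{jk}^4<\infty .
\end{equation}
Eigenvalues are numbered in decreasing order. We write $\mu$ and $\nu$ for the empirical spectral distributions (ESDs) of $W$ and $S$. For a finite measure $\tau$ and $z\in\Compl\setminus\supp\tau$ put
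\[
 g_\tau(z)=\int\frac{d\tau(t)}{t-z},\qquad
 \omega_\tau(z)=z+\sigma^2g_\tau(z),\qquad
 \Phi_\tau(z)=z-\sigma^2g_\tau(z).
\]
To every probability measure $\tau$ there corresponds a probability measure $\hat\tau$, its free convolution with the semicircle law, with the following property \cite{Pa,Bi}:
\begin{equation}\label{Pastur}
 \text{for $z\in\Compl_+$, the only solution $w\in\Compl_+$ of $\Phi_\tau(w)=z$ is $w=\omega_{\hat\tau}(z)$.}
\end{equation}
Pastur \cite{Pa} proved that $\nu\to\nu_0$ implies $\mu\to\mu_0:=\hat\nu_0$. The supports of $\nu_0$ and $\mu_0$ are called the bulks of $S$ and $W$. We abbreviate $\omega=\omega_{\mu_0}$ and $\Phi=\Phi_{\nu_0}$.

An eigenvalue $\theta$ of $S$ outside the bulk, a \emph{spike}, is expected to produce an \emph{outlier} of $W$ near $\Phi(\theta)$ when $\Phi'(\theta)>0$. P\'ech\'e \cite{Pe} studied this for low rank deformations of the Gaussian Unitary Ensemble. Capitaine, Donati-Martin, F\'eral and F\'evrier \cite{CDFF} proved it for finitely many spikes and compactly supported $\nu_0$, with symmetrically distributed entries satisfying a Poincar\'e inequality. Shlyakhtenko \cite{Sh} found the outliers in the $1/N$ correction to the ESD. Huang \cite{Hu} allowed $o(N)$ spikes with $\nu_0=\delta_0$, and Shmalo \cite{Shm} recently treated rectangular matrices with a signal of growing rank. Afanasiev, Berlyand and Kiyashko \cite{ABK} combined a general bulk with a growing number of spikes. We work in their setting.

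\begin{asm}\label{a1}
The measures $\nu$ have a weak limit $\nu_0$.
\end{asm}
\begin{asm}\label{a2}
The number $r=r(N)$ of eigenvalues of $S$ in $\R\setminus\supp\nu_0$ satisfies $r\to\infty$ and $r/N\to0$.
\end{asm}
\noindent Set $\tilde\nu_1=\frac Nr(\nu-\nu_0)$ and $\tilde\mu_1=\frac Nr(\mu-\mu_0)$.
\begin{asm}\label{a3}
There is a finite signed measure $\nu_1$ such that $\int f\,d\tilde\nu_1\to\int f\,d\nu_1$ for every smooth $f$ that is bounded together with each of its derivatives.
\end{asm}

Assumption \ref{a3} is weaker than its counterpart in \cite{ABK}, which asks for weak convergence, a normalization of $\nu_1$, and convergence of second moments.

\subsection{Motivation: one estimate for both theorems}

The proof in \cite{ABK} obtains an approximate form of \eqref{Pastur} for Gaussian $R$ by Schur complements, and transfers it to general $R$ by interpolation and a cumulant expansion. It continues with a Poincar\'e inequality, a tightness argument, an analysis of boundary values, and a counting argument for individual outliers. Two of these steps need further input. The Poincar\'e inequality does not follow from \eqref{moments}. Also, the counting starts from the assertion that \emph{all} of the $r$ largest eigenvalues of $W$ approach the predicted interval. The limit of $\tilde\mu_1$ cannot give this, since it does not see $o(r)$ stray eigenvalues. The usual ways to exclude such eigenvalues are long. One proves an anisotropic local law \cite{KY}, or one computes the $1/N$ correction to $\Ee g_\mu$ and locates its singularities, as is done for Hermitian matrices in \cite{CDFF,BC} by the method of \cite{HT,Sc}.

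We apply the cumulant expansion once, directly to $W$, and measure the error by $\int\abs{t-z}^{-6}d\mu(t)$ rather than by a power of $1/\Im z$. The limit of $\tilde\mu_1$ then follows from Taylor's formula for $\omega$. The same estimate shows that $N(g_\mu-g_{\hat\nu})$ is asymptotically bounded in $L^2$ near a gap, \emph{uniformly up to the real axis}. Hence a window of width $\varepsilon$ in the gap contains an eigenvalue with probability $O(\varepsilon^2)$, and a union bound shows that the gap is empty. Weyl's inequalities then locate every outlier. The only other result on random matrices that we use is the Bai--Yin bound on $\norm X$.

We have not seen this second moment argument elsewhere, but the remaining tools are known. The cumulant method is due to Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. Variance bounds in terms of moments of the resolvent appear in the work of M.~Shcherbina \cite{Shc}. Reading an approximate equation as an exact one at a shifted point is a device of Haagerup and Thorbj\o rnsen \cite{HT}. The representation of the limit as the derivative of an argument follows \cite{BSh,Sh}. Counting eigenvalues by a deformation that keeps a gap open goes back to Bai and Silverstein \cite{BS}; see also \cite{CDFF}.

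\section{Main results}

We begin with the distribution of the outliers. The function
\[
 \psi(z)=\frac1\pi\int\arg(\omega(z)-t)\,d\nu_1(t),\qquad \arg\in(0,\pi),
\]
is bounded and harmonic in $\Compl_+$, so it has boundary values $\psi(x)$ almost everywhere. Define the non-random distribution $\mu_1=-\psi'$ on $\R$, that is, $\mu_1(f)=\int f'(x)\psi(x)\,dx$ for $f\in C_c^\infty(\R)$.

\begin{thm}\label{th1}
Let $W$ satisfy \eqref{W}--\eqref{moments} and let Assumptions \ref{a1}--\ref{a3} hold. Then outside the bulk $\mu_1$ is a finite measure, and
\begin{equation}\label{mu1}
 \mu_1(\Delta)=\nu_1(\omega(\Delta))\qquad\text{for every Borel set }\Delta\subset\R\setminus\supp\mu_0 .
\end{equation}
Moreover, in probability,
\begin{equation}\label{conv}
 g_{\tilde\mu_1}(z)\to\omega'(z)g_{\nu_1}(\omega(z))\quad(z\in\Compl_+),
 \qquad\qquad \int f\,d\tilde\mu_1\to\mu_1(f).
\end{equation}
Here $f$ is any bounded continuous function that is smooth in a neighborhood of $\supp\mu_0$, provided that $f$ or $\mu_0$ has compact support.
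\end{thm}

The second theorem gives the position of each outlier.

\begin{thm}\label{th2}
Let $W$ satisfy \eqref{W}--\eqref{moments} and let Assumptions \ref{a1} and \ref{a2} hold. Let $I$ be a compact interval lying strictly to the right of $\supp\nu_0$, such that $\Phi'\ge0$ on $I$ and
\begin{equation}\label{attr}
 \max_{j\le r}\dist(\lambda_j(S),I)\to0 .
\end{equation}
Then, for every sequence $j=j(N)\le r$,
\[
 \lambda_j(W)-\Phi(\lambda_j(S))\to0\quad\text{in probability.}
\]
\end{thm}

\emph{Remarks}
\begin{enumerate}
\item Theorem \ref{th2} contains \cite[Theorem 2.2]{ABK}. There \eqref{attr} is assumed for an interval $I=[\omega(a),\omega(b)]$ in the range of $\omega$. By Lemma \ref{l:supp} below, such an interval misses $\supp\nu_0$ and $\Phi'>0$ on it. By \eqref{attr} with $j=1$, no part of $\supp\nu_0$ lies to its right. The other hypotheses of that theorem, including Assumption \ref{a3}, are not needed.
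\item Formula \eqref{mu1} is stated in \cite[Theorem 2.1]{ABK} for $\mu_1$ with a continuous density. We do not need this condition.
\item In \cite{ABK} the first limit in \eqref{conv} is used to conclude that $\tilde\mu_1$ converges weakly to a measure. On the bulk this wording cannot be taken literally. Appendix \ref{a:ex} shows that, under all the hypotheses of that theorem, the convergence can fail for a continuous compactly supported $f$, and $\mu_1$ can fail to be a measure on the bulk. This is the reason for our formulation. Whenever a weak limit does exist, it equals $\mu_1$. For an unbounded bulk we make no claim about test functions of unbounded support other than $(t-z)^{-1}$.
\end{enumerate}

Section \ref{s:eq} contains the resolvent estimate. Theorems \ref{th1} and \ref{th2} are deduced from it, independently of each other, in Sections \ref{s:1} and \ref{s:2}. Three standard lemmas are proved in Appendix \ref{a:lem} for completeness. Dividing $W$ by $\sigma$, we assume from now on that $\sigma=1$.

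\section{Equation for the Stieltjes transform}\label{s:eq}

For $z\in\Compl_+$ put
\[
 \eta=\min(1,\Im z),\qquad G=(W-z)^{-1},\qquad m=\Ee g_\mu(z),\qquad w=z+m .
\]
Then $\norm G\le\eta^{-1}$, $\abs m\le\eta^{-1}$ and $\Im w\ge\eta$. Constants $C$ never depend on $N$ or $z$. By dominated convergence,
\[
 \gamma_N:=N^{-1/2}+\max_{j,k}\Ee\bigl\{R_{jk}^4\min(1,N^{-1/2}\abs{R_{jk}})\bigr\}\to0 .
\]
We use the cumulant expansion in the following form.

\begin{lem}\label{l:cum}
Let $\xi$ be an entry of $X$, with cumulants $\kappa_p=O(N^{-p/2})$, $p\le4$. If $F\in C^4(\R)$ and $|F^{(3)}|,|F^{(4)}|\le K$, then
\[
 \Bigl|\Ee\xi F(\xi)-\sum_{p=1}^3\frac{\kappa_{p+1}}{p!}\Ee F^{(p)}(\xi)\Bigr|\le CK\gamma_NN^{-2}.
\]
\end{lem}

\begin{prop}\label{p:main}
Let $Q=\int\abs{t-z}^{-6}d\mu(t)$ and $M=1+\Ee Q+\gamma_N\eta^{-8}$, so that $M\le C\eta^{-8}$. For any real symmetric $S$ and any deterministic complex matrix $A$,
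\begin{align}
 \Var\Tr GA&\le C\norm A^2M,\label{var}\\
 N\abs{m-g_\nu(w)}&\le C\norm{(S-w)^{-1}}M.\label{mean}
\end{align}
\end{prop}

\begin{proof}
Let $\norm A=1$ and $B=GA$. For a pair $j,k$, regard $G$ as a function of $\xi=X_{jk}=X_{kj}$. Let $Y$ be the matrix with ones at $(j,k)$ and $(k,j)$ and zeros elsewhere. Then
\[
 \partial_\xi^pG=(-1)^pp!\,(GY)^pG .
\]
Let $d_j$ be the Euclidean norm of the $j$th row of $G=G^T$, and put $d_{jk}=\max(1,d_j,d_k)\le\eta^{-1}$. Entries with both indices in $\{j,k\}$ are bounded by $d_{jk}$ for $G$ and $B$, and by $d_{jk}^2$ for $GAG$. Jensen's inequality gives $\sum_jd_j^6\le\Tr(GG^*)^3=NQ$, and H\"older's inequality gives $\norm{GAG}_{HS}^2\le\Tr(GG^*)^2$ for the Hilbert--Schmidt norm. Therefore
\begin{equation}\label{sums}
 \sum_{j,k}d_{jk}^6\le2N^2(1+Q),\qquad
 \norm G_{HS}^2,\ \norm B_{HS}^2,\ \norm{GAG}_{HS}^2\le N(1+Q).
\end{equation}

\emph{The variance.} The function $T(\xi)=\Tr GA$ satisfies
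\[
 T'=-\Tr Y(GAG),\qquad \abs{T''}=2\abs{\Tr YGY(GAG)}\le8d_{jk}^3,\qquad \abs{T'''}\le12\eta^{-4}.
\]
By Taylor's formula,
\begin{gather*}
 \abs{T(\xi)-T(0)}\le\abs{\xi T'(0)}+\xi^2\abs{T''(0)}+C\eta^{-4}\xi^2\min(1,\abs\xi),\\
 \abs{T'(0)}\le\abs{T'(\xi)}+\abs{\xi T''(0)}+C\eta^{-4}\xi^2,\qquad
 \abs{T''(0)}\le\abs{T''(\xi)}+C\eta^{-4}\abs\xi .
\end{gather*}
Take $L^2$ norms in these three inequalities. Since $T'(0)$ and $T''(0)$ are independent of $\xi$, we get
\[
 \Ee\abs{T(\xi)-T(0)}^2\le C\Ee\bigl\{N^{-1}\abs{T'(\xi)}^2+N^{-2}d_{jk}^6\bigr\}+CN^{-2}\gamma_N\eta^{-8}.
\]
By the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, $\Var T$ is at most the sum of the left-hand sides over $j\le k$. Now \eqref{sums} gives \eqref{var}.

\emph{The mean.} We have $(S-w)^{-1}-G=(S-w)^{-1}(X+m)G$. Taking $A$ proportional to $(S-w)^{-1}$, we see that \eqref{mean} follows from
\[
 \Bigl|\sum_{j,k}\Ee X_{jk}B_{kj}+m\Ee\Tr B\Bigr|\le CM .
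\]
Apply Lemma \ref{l:cum} to each $F=B_{kj}$, conditionally on the other entries of $X$. The errors add up to at most $C\gamma_N\eta^{-5}$. Both for $j\ne k$ and for $j=k$, the term $p=1$ is
\[
 -N^{-1}\Ee\{G_{kk}B_{jj}+G_{kj}B_{kj}\}.
\]
The products $G_{kk}B_{jj}$ combine with $m\Ee\Tr B$ into $\Ee\{(m-g_\mu(z))\Tr B\}$. This is $O(M/N)$ by \eqref{var} and the Cauchy--Schwarz inequality.

For the rest, put $u_{jk}=\max(\abs{G_{jk}},\abs{B_{jk}},\abs{B_{kj}})$. The derivative $F^{(p)}$ is a sum of boundedly many products of $p+1$ entries of $G$ and $B$ with indices in $\{j,k\}$. For $p=2$ each of $j,k$ occurs three times in a product. As three is odd, some factor carries both indices and is bounded by $u_{jk}$. Thus all remaining terms together are at most
\[
 C\Ee\sum_{j,k}\bigl(N^{-1}u_{jk}^2+N^{-3/2}u_{jk}d_{jk}^2+N^{-2}d_{jk}^4\bigr).
\]
The middle summand is the geometric mean of the other two, so \eqref{sums} bounds this by $CM$.
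\end{proof}

The next lemma solves the approximate equation.

\begin{lem}\label{l:inv}
Let $\tau$ be a probability measure and $h=m-g_\tau(w)$. Then
\[
 \abs{m-g_{\hat\tau}(z)-\omega_{\hat\tau}'(z)h}\le12\eta^{-3}\abs h^2 .
\]
\end{lem}

\begin{proof}
Note that $\Phi_\tau(w)=z+h$. If $\abs h\le\eta/2$, then $w=\omega_{\hat\tau}(z+h)$ by \eqref{Pastur}. Hence $m-g_{\hat\tau}(z)=\omega_{\hat\tau}(z+h)-\omega_{\hat\tau}(z)$, and Taylor's formula applies with $|\omega_{\hat\tau}''|\le16\eta^{-3}$. If $\abs h>\eta/2$, the trivial bound $2\eta^{-1}+2\eta^{-2}\abs h$ suffices.
\end{proof}

Let Assumption \ref{a1} hold, fix $z$ and take $\tau=\nu_0$. Since $w$ stays in a compact subset of $\Compl_+$, \eqref{mean} gives $h\to0$. So $m\to g_{\mu_0}(z)$ for every $z\in\Compl_+$, and therefore
\begin{equation}\label{global}
 w\to\omega(z),\qquad \Ee\mu\to\mu_0\ \text{ weakly}.
\end{equation}

\section{The limiting distribution of the outliers}\label{s:1}

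We need two standard facts, here and in the next section. The first describes the gaps of $\hat\tau$; see \cite{Bi} and \cite[Proposition 2.2]{CDFF}. The second is the Helffer--Sj\"ostrand formula.

\begin{lem}\label{l:supp}
For a probability measure $\tau$, the function $\Phi_\tau$ is a bijection of $\{u\in\R\setminus\supp\tau:\Phi_\tau'(u)>0\}$ onto $\R\setminus\supp\hat\tau$, with inverse $\omega_{\hat\tau}$.
\end{lem}

\begin{lem}\label{l:HS}
Let $f\in C_c^\infty(\R)$ be real and let $K\ge1$ be an integer. There is a function $\varphi$ of $z=x+iy$, supported in $\supp f\times[0,1]$ and bounded by $Cy^K$, such that
\[
 \lim_{y\downarrow0}\frac1\pi\int f(x)\Im g(x+iy)\,dx=\Re\iint\varphi(z)g(z)\,dx\,dy
\]
for every holomorphic $g$ on $\Compl_+$ with $g=O(\eta^{-K})$. If $g=g_\tau$ for a finite signed measure $\tau$, the left-hand side is $\int f\,d\tau$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{th1}]
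The test functions of Assumption \ref{a3} form a Fr\'echet space. By the uniform boundedness principle, there is $l\ge9$ such that $\abs{\int f\,d\tilde\nu_1}\le C\max_{p<l}\sup|f^{(p)}|$. Hence $\abs{g_{\tilde\nu_1}(w)}\le C\eta^{-l}$, and $g_{\tilde\nu_1}\to g_{\nu_1}$ locally uniformly in $\Compl_+$. Take $\tau=\nu_0$ in Lemma \ref{l:inv}. Together with Proposition \ref{p:main} it gives
\begin{gather*}
 \tfrac Nrh=g_{\tilde\nu_1}(w)+O(r^{-1}\eta^{-9}),\\
 \Ee g_{\tilde\mu_1}(z)=\omega'(z)\tfrac Nrh+O(\tfrac rN\eta^{-2l-3}),\qquad
 \Var g_{\tilde\mu_1}(z)=O(r^{-2}\eta^{-8}).
\end{gather*}
Put $g(z)=\omega'(z)g_{\nu_1}(\omega(z))$. By these relations and \eqref{global}, $\Ee\abs{g_{\tilde\mu_1}(z)-g(z)}$ tends to zero for each $z$ and is at most $C\eta^{-2l-3}$. Observe that $\pi^{-1}\Im g=-\partial_x\psi$. For real $f\in C_c^\infty(\R)$, Lemma \ref{l:HS} and dominated convergence now give, in $L^1$,
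\[
 \int f\,d\tilde\mu_1=\Re\iint\varphi\,g_{\tilde\mu_1}\ \longrightarrow\ \Re\iint\varphi\,g
 =\lim_{y\downarrow0}\int f'(x)\psi(x+iy)\,dx=\mu_1(f).
\]

On each component of $\R\setminus\supp\mu_0$ the function $\omega$ is real and strictly increasing. There $\arg(\omega(x+iy)-t)$ tends to $\pi$ for $t>\omega(x)$ and to $0$ for $t<\omega(x)$. So, for all but countably many such $x$,
\begin{equation}\label{psi}
 \psi(x)=\nu_1\bigl((\omega(x),\infty)\bigr).
\end{equation}
This proves \eqref{mu1} within one component. Different components have disjoint images by Lemma \ref{l:supp}, so \eqref{mu1} holds in general.

It remains to enlarge the class of test functions. Outside $\supp\mu_0$ the measure $\tilde\mu_1$ is positive. Squeezing between smooth functions therefore extends \eqref{conv} to $f\in C_c(\R\setminus\supp\mu_0)$. A partition of unity then covers every compactly supported $f$ allowed in the theorem. Finally, let $\supp\mu_0$ be compact. Take $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and put $\chi_L(t)=\chi(t/L)$. Since $\tilde\mu_1(\R)=0$, for large $L$ the positive measure $(1-\chi_L)\tilde\mu_1$ has mass
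\[
 -\int\chi_L\,d\tilde\mu_1\to-\int\chi_L'(x)\psi(x)\,dx .
\]
The limit tends to zero as $L\to\infty$, because \eqref{psi} gives $\psi(+\infty)=0$ and $\psi(-\infty)=\nu_1(\R)=0$. Hence \eqref{conv} passes from $f\chi_L$ to $f$ when $f$ is bounded.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{s:2}

We first show that a gap in the spectrum of $S$ produces a gap in the spectrum of $W$.

\begin{prop}\label{p:gap}
Let Assumption \ref{a1} hold. Let $J$ be a compact interval such that $\inf_N\dist(J,\spec S)>0$ and $\Phi'>0$ on $J$. Then $P(\spec W\cap\Phi(J)\ne\emptyset)\to0$.
\end{prop}

\begin{proof}
In a complex neighborhood of $J$ we have $\Phi_\nu\to\Phi$ uniformly. So for large $N$ we have $\Phi_\nu'>0$ on a fixed slightly larger interval, whose image under $\Phi_\nu$ contains a fixed neighborhood of $\Phi(J)$. By Lemma \ref{l:supp}, applied to $\nu$ and to $\nu_0$, there are $c>0$ and a complex neighborhood $V$ of $\Phi(J)$ such that, for large $N$,
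\[
 \dist(V,\supp\hat\nu\cup\supp\mu_0)\ge c,\qquad \dist(\omega(V),\spec S)\ge c .
\]
Put $D=N(g_\mu-g_{\hat\nu})$ and write $\norm\cdot_2$ for the $L^2$ norm of a random variable. Proposition \ref{p:main} and Lemma \ref{l:inv} with $\tau=\nu$ give
\[
 \norm{D(z)}_2\le C\sqrt M+C\abs{\omega_{\hat\nu}'(z)}\norm{(S-w)^{-1}}M+CN^{-1}\eta^{-21}\le C\eta^{-21}.
\]
Fix $z\in V\cap\Compl_+$. Then $\abs{\omega_{\hat\nu}'(z)}\le1+c^{-2}$ for large $N$. By \eqref{global}, also $\limsup M\le1+c^{-6}$ and $\limsup\norm{(S-w)^{-1}}\le c^{-1}$. Hence
\begin{equation}\label{key}
 \limsup_{N\to\infty}\norm{D(z)}_2\le C\qquad\text{with the same $C$ for all }z\in V\cap\Compl_+ .
\end{equation}

Take a smooth $f\ge0$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\varphi$ be given by Lemma \ref{l:HS} with $K=21$. If $s\in\Phi(J)$, $\varepsilon$ is small and $N$ is large, then $\hat\nu$ has no mass within $2\varepsilon$ of $s$. After rescaling, the lemma gives
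\[
 \sum_if\Bigl(\frac{\lambda_i(W)-s}\varepsilon\Bigr)=\varepsilon\,\Re\iint\varphi(z)D(s+\varepsilon z)\,dx\,dy .
\]
The sum is at least $1$ if $W$ has an eigenvalue within $\varepsilon$ of $s$. By the inequalities of Chebyshev and Minkowski,
\[
 P\bigl(\dist(s,\spec W)\le\varepsilon\bigr)\le\varepsilon^2\Bigl(\iint\abs{\varphi(z)}\norm{D(s+\varepsilon z)}_2\,dx\,dy\Bigr)^2 .
\]
For fixed $\varepsilon$ the integrand is bounded uniformly in $N$ and $z$. By Fatou's lemma and \eqref{key}, the upper limit of this probability is at most $C\varepsilon^2$, with $C$ independent of $s$ and $\varepsilon$. Covering $\Phi(J)$ by $O(1/\varepsilon)$ such windows, we obtain $\limsup P(\spec W\cap\Phi(J)\ne\emptyset)\le C\varepsilon$. Now let $\varepsilon\to0$.
\end{proof}

Next we treat equal spikes, in the setting of Theorem \ref{th2}. Let $e=\max\supp\nu_0$. By Assumption \ref{a2}, $\lambda_i(S)\le e$ for $i>r$. Fix an eigenbasis of $S$. For $k\le r$ and $\theta>e$, let $S_{k,\theta}$ be obtained from $S$ by replacing $\lambda_i(S)$ with $\theta$ for $i\le k$, and with $\min(\lambda_i(S),e)$ for $i>k$. At most $r$ eigenvalues change, so the ESD of $S_{k,\theta}$ still tends to $\nu_0$.

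\begin{lem}\label{l:equal}
Let $1\le i(N)\le k(N)\le r$, $\theta>e$ and $\Phi'(\theta)\ge0$. Then $\lambda_i(X+S_{k,\theta})\to\Phi(\theta)$ in probability.
\end{lem}

\begin{proof}
On $(e,\infty)$ the function $\Phi'(\theta)=1-\int(t-\theta)^{-2}d\nu_0(t)$ increases strictly to $1$. So $U=\{\theta>e:\Phi'(\theta)>0\}$ and $\Phi(U)$ are open right half-lines. By Weyl's inequality, $\ell(\theta)=\lambda_i(X+S_{k,\theta})$ satisfies
\begin{equation}\label{Lip}
 \abs{\ell(\theta)-\ell(\theta')}\le\abs{\theta-\theta'},\qquad \abs{\ell(\theta)-\theta}\le\norm X .
\end{equation}
Call $\theta\in U$ \emph{good} if $\ell(\theta)\to\Phi(\theta)$ in probability. The spectrum of $S_{k,\theta}$ lies in $(-\infty,e]\cup\{\theta\}$. By Proposition \ref{p:gap}, any given compact subset of $\Phi(U)\setminus\{\Phi(\theta)\}$ therefore contains $\ell(\theta)$ with probability $o(1)$. So $\theta$ is good as soon as $\ell(\theta)$ lies in a fixed compact subset of $\Phi(U)$ with probability $1-o(1)$.

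By \eqref{Lip}, this criterion holds for all $\theta$ close enough to a good point. It also holds for large $\theta$, since $\norm X\to2$ in probability under \eqref{moments} by the Bai--Yin theorem \cite{BY}. Thus the good set is open and non-empty. It is closed in $U$ by \eqref{Lip} and the continuity of $\Phi$, so it equals $U$. The same continuity covers the case $\Phi'(\theta)=0$, in which $\theta$ is the endpoint of $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Put $\theta_N=\lambda_j(S)$. By \eqref{attr}, it suffices to consider subsequences along which $\theta_N\to\theta\in I$. The matrix $S-S_{j,\theta_N}$ is positive semidefinite, and $S-S_{r,\theta_N}$ has at most $j-1$ positive eigenvalues. Weyl's inequalities give
\[
 \lambda_j(X+S_{j,\theta_N})\le\lambda_j(W)\le\lambda_1(X+S_{r,\theta_N}).
\]
By Lemma \ref{l:equal} and \eqref{Lip}, both bounds converge in probability to $\Phi(\theta)=\lim\Phi(\theta_N)$.
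\end{proof}

\appendix

\section{Two examples}\label{a:ex}

The examples justify Remark 3 and are not used in the proofs. Both satisfy Assumptions 1--3 in the stronger form of \cite{ABK}. We use two results of Biane \cite{Bi}. First, $\mu_0$ has a density. Second, $\omega$ extends continuously to $\R$ and maps it homeomorphically onto the curve $\{u+iv(u):u\in\R\}$, where
\[
 v(u)=\inf\Bigl\{v\ge0:\int\frac{d\nu_0(t)}{(t-u)^2+v^2}\le1\Bigr\}.
\]

\emph{Continuity of $f$ is not enough on the bulk.} Let $S$ be twice a projection of rank $r$, and let the entries of $R$ take finitely many values. Then $\mu_0$ is the semicircle law, and for each $N$ the possible eigenvalues of $W$ form a finite set. Let $\mathcal B$ be the Banach space of continuous functions vanishing outside $[-2,2]$. Choose $f_N\in\mathcal B$ vanishing on that finite set, with $0\le f_N\le1$ and $\int f_N\,d\mu_0\ge1/2$. Then $\frac rNf_N\to0$ in $\mathcal B$, while $\int\frac rNf_N\,d\tilde\mu_1\le-1/2$. So the continuous linear maps $f\mapsto\int f\,d\tilde\mu_1$, from $\mathcal B$ to random variables with convergence in probability, are not equicontinuous. By the Banach--Steinhaus theorem \cite[Theorem 2.6]{Ru}, there is $f\in\mathcal B$ for which $\int f\,d\tilde\mu_1$ is unbounded in probability. This sequence has no limit in distribution.

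\emph{The limit need not be a measure on the bulk.} For $k\ge1$ put $t_k=2^{-k}$ and $p_k=t_k^2/(6k)^2$. Put also $t_0=10$, $p_0=1-\sum_{k\ge1}p_k$ and $\nu_0=\sum_{k\ge0}p_k\delta_{t_k}$. Let $n=n(N)\to\infty$ so slowly that $n=o(Np_{n+1})$. Let $S$ have the eigenvalue $t_k$ with multiplicity $\lfloor Np_k\rfloor$ for $0\le k\le n$, and let its other $r$ eigenvalues equal $20$. Then $r=N\sum_{k>n}p_k+O(n)$, and $\tilde\nu_1\to\delta_{20}-\delta_0$ weakly. Hence
\[
 \pi\psi(x)=\arg(\omega(x)-20)-\arg\omega(x),
\]
which is continuous where $0<\Re\omega(x)<1$. Clearly $v(t_k)\ge\sqrt{p_k}=t_k/(6k)$. On the other hand, $v(u)=0$ at $u=3t_k/2$, $k\ge1$. Indeed, there $\abs{t_l-u}\ge t_l/4$ for all $l\ge1$, so
\[
 \int\frac{d\nu_0(t)}{(t-u)^2}\le\frac{16}{36}\cdot\frac{\pi^2}6+\frac1{81}<1 .
\]
Thus $\psi$ alternates between the value $1$ and values at most $1-\pi^{-1}\arctan\frac1{6k}$, $k=1,2,\dots$, on a bounded interval. Its variation there is infinite, so $\mu_1=-\psi'$ is not a measure.

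\section{Proof of auxiliary lemmas}\label{a:lem}

\begin{proof}[Proof of Lemma \ref{l:cum}]
By the relations between moments and cumulants, the left-hand side vanishes for polynomials of degree at most three. So we may subtract from $F$ its cubic Taylor polynomial at $0$. After that, $|F^{(p)}(t)|\le2K\abs t^{3-p}\min(1,\abs t)$ for $0\le p\le3$. Hence $\abs{\Ee\xi F(\xi)}\le2K\gamma_NN^{-2}$, and each of the other three terms is $O(KN^{-5/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:supp}]
Let $u\notin\supp\tau$ be real with $\Phi_\tau'(u)>0$. Near $u$ the map $\Phi_\tau$ is conformal and preserves the real axis and each half-plane. By \eqref{Pastur}, its local inverse agrees with $\omega_{\hat\tau}$ in $\Compl_+$. So $g_{\hat\tau}$ continues analytically to a neighborhood of $\Phi_\tau(u)$, with real values on the axis. By Stieltjes inversion $\Phi_\tau(u)\notin\supp\hat\tau$, and $\omega_{\hat\tau}(\Phi_\tau(u))=u$. Conversely, $\omega_{\hat\tau}'(x)\ge1$ for real $x\notin\supp\hat\tau$, and the same argument applies with the two maps exchanged.
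\end{proof}

\begin{proof}[Proof of Lemma \ref{l:HS}]
Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $y\ge0$ put
\[
 \varphi=\frac1\pi(\partial_x+i\partial_y)\Bigl(\chi(y)\sum_{p=0}^Kf^{(p)}(x)\frac{(iy)^p}{p!}\Bigr).
\]
The derivative of the sum telescopes, so $\abs\varphi\le Cy^K$. Since $g$ is holomorphic, integration by parts gives
\[
 \iint\varphi(z)g(z+i\varepsilon)\,dx\,dy=-\frac i\pi\int f(x)g(x+i\varepsilon)\,dx .
\]
Take real parts and let $\varepsilon\downarrow0$, using dominated convergence. The last assertion is the Stieltjes inversion formula.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABK} I.~Afanasiev, L.~Berlyand, M.~Kiyashko, Asymptotic behavior of eigenvalues of large rank perturbations of large random matrices, arXiv:2507.12182, version dated April 20, 2026.

\bibitem{BS} Z.~D.~Bai, J.~W.~Silverstein, Exact separation of eigenvalues of large dimensional sample covariance matrices, \emph{Ann. Probab.} 27 (1999), 1536--1555.

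\bibitem{BY} Z.~D.~Bai, Y.~Q.~Yin, Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix, \emph{Ann. Probab.} 16 (1988), 1729--1741.

\bibitem{BC} S.~T.~Belinschi, M.~Capitaine, Spectral properties of polynomials in independent Wigner and deterministic matrices, \emph{J. Funct. Anal.} 273 (2017), 3901--3963.

\bibitem{BSh} S.~T.~Belinschi, D.~Shlyakhtenko, Free probability of type B: analytic interpretation and applications, \emph{Amer. J. Math.} 134 (2012), 193--234.

\bibitem{Bi} P.~Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997), 705--718.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CDFF} M.~Capitaine, C.~Donati-Martin, D.~F\'eral, M.~F\'evrier, Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices, \emph{Electron. J. Probab.} 16 (2011), 1750--1792.

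\bibitem{HT} U.~Haagerup, S.~Thorbj\o rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} 162 (2005), 711--775.

\bibitem{Hu} J.~Huang, Mesoscopic perturbations of large random matrices, \emph{Random Matrices Theory Appl.} 7 (2018); arXiv:1412.4193.

\bibitem{KKP} A.~Khorunzhy, B.~Khoruzhenko, L.~Pastur, Asymptotic properties of large random matrices with independent entries, \emph{J. Math. Phys.} 37 (1996), 5033--5060.

\bibitem{KY} A.~Knowles, J.~Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017), 257--352.

\bibitem{MM} C.~H.~Martin, M.~W.~Mahoney, Implicit self-regularization in deep neural networks: evidence from random matrix theory and implications for learning, \emph{J. Mach. Learn. Res.} 22 (2021), no.~165.

\bibitem{Pa} L.~Pastur, On the spectrum of random matrices, \emph{Theoret. and Math. Phys.} 10 (1972), 67--74.

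\bibitem{Pe} S.~P\'ech\'e, The largest eigenvalue of small rank perturbations of Hermitian random matrices, \emph{Probab. Theory Related Fields} 134 (2006), 127--173.

\bibitem{Ru} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{Sc} H.~Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, \emph{Probab. Theory Related Fields} 131 (2005), 261--309.

\bibitem{Shc} M.~Shcherbina, Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices, \emph{J. Math. Phys. Anal. Geom.} 7 (2011), 176--192.

\bibitem{Sh} D.~Shlyakhtenko, Free probability of type B and asymptotics of finite-rank perturbations of random matrices, \emph{Indiana Univ. Math. J.} 67 (2018), 971--991.

\bibitem{Shm} Y.~Shmalo, Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces, arXiv:2608.19594.

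\end{thebibliography}

\end{document}
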